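# Noise Amplification in Compressive Video with Sparse Frame Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coded aperture keyed exposure (CAKE) camera recovers a sparse scene with an error at most a constant times the noise. We ask what becomes of this constant when only the *changes* in the scene are sparse. Each exposure is an arbitrary vector in $\mathbb R^N$, consecutive exposures differ in at most $s$ entries, and each exposure yields $m$ linear measurements with worst-case noise of norm at most $\epsilon$. Let $\Lambda=\log(N/s)/\log(m/s)$, and suppose that $N$ is large and $s\log^{14}N\le m\le N$. For $s\ge\sqrt N$, we prove that the smallest worst-exposure error, over all decoders and all nonadaptive cameras with columns of norm at most one, has order $\Lambda\epsilon$. It equals $(2+o(1))\Lambda\epsilon$ when $\Lambda$ and $\log(m/s)/\log\log N$ tend to infinity. For smaller $s$ it lies between $c\sqrt\Lambda\,\epsilon$ and $C\Lambda\epsilon$. Constant amplification therefore requires $m/s$ to be a power of $N/s$. Independent masks amplify noise by at least $c\sqrt{N/(m\log N)}$. A CAKE camera that reuses its masks on a hierarchy of time scales attains $O(\Lambda)$, and a version with three detector segments attains the constant 2.

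**Index Terms:** Compressive video, coded apertures, lower bounds, stable recovery, restricted isometry property.

## I. Introduction

Compressed sensing makes a strong promise about noise. If a scene is sparse and the sensing matrix has the Restricted Isometry Property (RIP), the reconstruction error is at most a constant times the norm of the noise, however that noise arises [3]. Harmany, Marcia and Willett [1] brought this guarantee to video. Their CAKE camera changes its mask several times during an exposure, and they prove the RIP for the matrix of one exposure.

Video frames are seldom sparse, but their differences often are. For this reason [1] also designs masks for difference frames, and its experiments decode several exposures jointly. The RIP theorem, however, counts the first frame toward the sparsity. It does not cover a few objects moving across a detailed and unknown background.

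This paper studies how far the guarantee extends to such scenes. An arbitrary background can be recovered together with the motion, with an error that does not grow in time. But no camera can keep the amplification constant using only polylogarithmically many measurements per changing pixel.

### A. Problem Formulation

Each frame has $n=n_1n_2$ pixels, and an exposure lasts $B$ frames. We collect the frames of exposure $k\in\mathbb Z$ into a vector $x_k\in\mathbb R^N$, where $N=nB$. The scenes of interest are
$$\mathcal V_s=\{(x_k)_{k\in\mathbb Z}:\ \|x_k-x_{k-1}\|_0\le s\ \text{ for all }k\}.$$
For $B=1$ these are exactly the videos with $s$-sparse difference frames. For general $B$, a video with $s'$-sparse difference frames lies in $\mathcal V_{B^2s'}$.

A *camera* is a sequence $A=(A_k)$ of $m\times N$ matrices, chosen in advance, whose columns have Euclidean norm at most one. It records
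$$y_k=A_kx_k+w_k,\qquad \|w_k\|\le\epsilon .$$
Its *noise amplification* $\kappa(A)$ is the infimum of the numbers $\kappa$ for which some decoder guarantees
$$\sup_k\|\widehat x_k-x_k\|\le\kappa\epsilon$$
for every $x\in\mathcal V_s$ and every admissible noise sequence. The decoder may use $\epsilon$, all past and future measurements, and unlimited computation. We write $\kappa^\star=\kappa^\star(N,m,s)$ for the infimum of $\kappa(A)$ over all cameras.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, $N$ exceeds an absolute constant, and
$$L=\log N,\qquad \Lambda=\frac{\log(N/s)}{\log(m/s)} .$$

### B. Contributions

Our main result is that $\kappa^\star$ has order $\Lambda$ when $s\ge\sqrt N$ and $sL^{14}\le m\le N$. If also $\Lambda\to\infty$ and $\log(m/s)/\log L\to\infty$, then
$$\kappa^\star=(2+o(1))\,\frac{\log(N/s)}{\log(m/s)} .$$
For $B=1$, the value $s=\sqrt N$ corresponds to one edge that spans a square image and advances one pixel per frame.

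For smaller $s$ our bounds do not match, and we prove $c\sqrt\Lambda\le\kappa^\star\le C\Lambda$. This still shows that amplification at most $\kappa$ forces $m\ge s(N/s)^{c/\kappa^2}$.

The upper bound $O(\Lambda)$ is attained within the architecture of [1]. Each exposure has the same random binary masks as in [1], and only the dependence between exposures is designed. This dependence matters: independent exposures give amplification at least $c\sqrt{N/(mL)}$.

### C. Organization of the Paper

Section II reviews earlier work and the tools we use. Section III states the lower bounds. Section IV describes the mask schedule, its reconstruction algorithm and its implementation with one aperture. Section V concludes, and the proofs are in the Appendix.

## II. Background

### A. Coded Apertures and Keyed Exposures

For $x=(f_1,\dots,f_B)$, the CAKE matrix of [1] acts by
$$Ax=D_{\rm sub}\sum_{b=1}^B h_b*f_b .\tag{1}$$
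Here $*$ is circular convolution, and $D_{\rm sub}$ keeps a lattice of $m$ samples, one in each $d_1\times d_2$ cell. The masks $h_b$ have independent, equally likely entries $\pm m^{-1/2}$. Like the theorems of [1], ours concern these signed masks.

**Definition 1 (RIP on a set).** A matrix $\Phi$ has the RIP with constant $\delta$ on a set $\mathcal S$ if $\big|\|\Phi g\|^2-\|g\|^2\big|\le\delta\|g\|^2$ for all $g\in\mathcal S$.

In [1], the matrix (1) is shown to have the RIP on $s$-sparse vectors when $m\ge C_\delta s^2\log N$; see also [2]. For subsampled random convolutions, Krahmer, Mendelson and Rauhut [4] reduced the requirement to $m\ge C_\delta s\log^2s\log^2n$. Mendelson, Rauhut and Ward [5] improved the logarithms for recovery from random sample locations. These results concern one sparse vector.

### B. Compressed Sensing of Sequences

The closest earlier guarantees are those of Zhan and Vaswani [7], surveyed in [8]. They give time-invariant error bounds under the bounded noise model used here. They require each $A_k$ to have the RIP at an order above the sparsity of a whole frame. Sequences with sparse increments are treated in [9], [10], where the bounds also involve sparsity of the initial signal. We know of no earlier lower bound on $\kappa^\star$ that grows with $N$ in our range of $m$.

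Eftekhari, Yap, Rozell and Wakin [6] prove the RIP for random block diagonal matrices. For the pixel-based representations needed here, their bound charges every block for the sparsity of the entire sequence. Theorem 4 avoids this by limiting the sparsity at each time scale.

Our schedule has several antecedents. Cevher et al. [11] subtract measurements taken with the same matrix to remove a background. Sankaranarayanan et al. [12] divide the rows into a fixed part and a time-varying part. Using a hierarchy of time scales to limit accumulated error is familiar from private counting [13].

### C. Probabilistic Tools

The following is [4, Theorem 1.4], combined with the entropy bound [4, (2.1)].

**Theorem 1 (Suprema of Chaos Processes).** *Let $\mathcal A=-\mathcal A$ be a set of matrices of Frobenius norm at most one. Let $d$ be its radius and $\mathcal N(\tau)$ its covering number, both in the operator norm. Let $\gamma\ge\int_0^d\sqrt{\log\mathcal N(\tau)}\,d\tau$. For a vector $\xi$ of independent random signs and $t>0$,*
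$$\mathbb P\Big(\sup_{V\in\mathcal A}\big|\|V\xi\|^2-\|V\|_F^2\big|\ge C\gamma(1+\gamma)+t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{d^2(1+\gamma)^2},\frac t{d^2}\Big\}\Big).$$

We also use Gaussian concentration and three other facts.

- For independent centered vectors $X_i$ in a Hilbert space with $\|X_i\|\le b_i$, we have [14]
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum b_i^2}\Big).\tag{2}$$
- Chernoff bounds remain valid for sampling without replacement [15].
- The centered Gaussian measure of a finite intersection of symmetric convex sets is at least the product of their measures [16].

## III. Lower Bounds for Dynamic Scenes

If $x\in\mathcal V_s$ and $\sup_k\|A_kx_k\|\le\epsilon$, then both $x$ and $-x$ can produce the observations $y=0$. Every decoder errs by at least $\|x_0\|$ on one of them. Hence, whenever $x_0\ne0$,
$$\kappa(A)\ge\frac{\|x_0\|}{\sup_k\|A_kx_k\|}.\tag{3}$$
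A static scene with one nonzero entry shows that $\kappa(A)\ge1$.

### A. Arbitrary Cameras

**Theorem 2 (Lower Bound for Every Camera).** *Let $2s\le m\le N$. Every camera satisfies*
$$\text{(a)}\quad\kappa(A)\ge\frac{2\log\min\{s,N/s\}}{\log(m/s)+6\log L}-C,\qquad\qquad\text{(b)}\quad\kappa(A)\ge c\sqrt\Lambda .$$

The proof is in Appendix A. For (a), we build a video from layers. With $Q$ somewhat larger than $m/s$, layer $j$ consists of a common $s$-sparse pattern and a faint correction on $sQ^j$ entries. The correction makes the layer invisible to roughly the $Q^{j-1}$ exposures nearest time zero.

As $|k|$ grows, the layers are removed one at a time, and only the layer being removed is visible. At time zero all the layers add coherently.

**Remark 1.** The bounds also hold for videos of finite length, by setting $A_k=0$ outside the recording. They hold for nonnegative scenes too, since a large static background can be added to both $x$ and $-x$.

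### B. Fixed and Independent Masks

If every exposure uses the same matrix and $m<N$, a static scene in its kernel gives $\kappa(A)=\infty$. Drawing new masks for every exposure is also far from optimal.

**Theorem 3 (Independent Exposures).** *Let $m\le N/2$, and let the $A_k$ be independent copies of (1). With probability at least $1-1/N$, some $x\in\mathcal V_1$ makes the ratio in (3) at least $c\sqrt{N/(mL)}$.*

The proof is in Appendix B.

## IV. Mask Schedules for Dynamic Scenes

### A. The RIP for Sequences of Exposures

We allow masks that occupy part of the aperture and detectors that occupy part of the focal plane. A *random mask matrix of weight at least $q$* has the form
$$Gx=\Big(\sum_{b=1}^Bq_b^{-1/2}\,(\mathbf 1_{Z_b}\xi_b)*f_b\Big)\Big|_{\Omega}.$$
The sets $\Omega$ and $Z_b$ are deterministic, and the $\xi_b$ consist of independent random signs. We require that every column belonging to frame $b$ have exactly $q_b\ge q$ nonzero entries. Thus (1) has weight $m$.

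Let $p$ be a power of two. Expand a sequence $g=(g_1,\dots,g_p)$ of vectors in $\mathbb R^N$ in the temporal Haar basis:
$$g_a=\sum_\psi\psi(a)z_\psi,\qquad z_\psi\in\mathbb R^N .$$
Write $\ell(\psi)$ for the length of the support of $\psi$. For an integer $\sigma\ge1$, define
$$\mathcal H(p,\sigma)=\{g:\ \|z_\psi\|_0\le\sigma\ell(\psi)\ \text{ for every }\psi\}.$$

We will use the following membership test.

> **(H)** If consecutive terms of $g$ differ in at most $\sigma$ entries, and all terms are supported in one set of at most $\sigma p$ indices, then $g\in\mathcal H(p,\sigma)$.

Indeed, when $\psi$ has mean zero, $z_\psi$ vanishes at every index that does not change within the support of $\psi$. The second condition handles the constant Haar vector.

**Theorem 4 (RIP for Sequences).** *Let $p\le N$ and $0<\delta<1$. Let $G_1,\dots,G_p$ be independent random mask matrices of weight at least $q\ge C\delta^{-2}\sigma L^6$. With probability at least $1-N^{-3}$, the matrix $\operatorname{diag}(G_1,\dots,G_p)$ has the RIP with constant $\delta$ on $\mathcal H(p,\sigma)$.*

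The proof is in Appendix C. When $\sigma p\ge N$, this theorem already permits an arbitrary background. However, it controls only the error averaged over time. By Theorem 3, a good bound for each exposure needs a further idea.

### B. Mask Wheels

Assume $sL^{14}\le m\le N$. Let $Q$ be the largest power of two not exceeding $m/(sL^{12})$, and put $J=\lfloor\log(N/s)/\log Q\rfloor$. Then
$$1\le J\le\frac{\log(N/s)}{\log(m/s)-13\log L}\le14\Lambda .\tag{4}$$

Divide the $m$ detector elements into three segments, each behind its own full-size mask. Two segments have $q$ elements and the third has $q_0$, where
$$\eta=\tfrac13J^{-2/3},\qquad q=\lfloor(1-\eta)m/2\rfloor,\qquad q_0=m-2q .$$
The third segment always uses the same random mask matrix $F$.

For $0\le j\le J$, *wheel $j$* is a list of $Q^j$ random mask matrices, extended periodically to a sequence $(G_{j,a})_{a\in\mathbb Z}$. The matrix $F$ and all the listed matrices are independent. Even wheels serve the first segment and odd wheels serve the second.

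Time is divided into rounds of $J$ exposures. Exposure $k=aJ+j$, with $1\le j\le J$, is the $j$th exposure of round $a$, and we write $x_{a,j}=x_k$. It uses wheels $j-1$ and $j$. Up to the order of its rows,
$$A_k=\frac1{\sqrt m}\begin{bmatrix}\sqrt{q_0}\,F\\ \sqrt q\,G_{j-1,a}\\ \sqrt q\,G_{j,a}\end{bmatrix}.\tag{5}$$
Every entry is $\pm m^{-1/2}$, so the columns have unit norm.

**Theorem 5 (Three-Segment Camera).** *Let $sL^{14}\le m\le N$. With probability at least $1-1/N$, the camera (5) satisfies*
$$\kappa(A)\le2J+CJ^{1/3}.$$
*The decoder is causal and uses at most the $2JN/s$ most recent exposures.*

### C. Reconstruction

To estimate $x_k$, renumber the rounds so that round $0$ is the last one completed at time $k$. Put
$$I_j=\{-Q^j+1,\dots,0\},\qquad\mu_j=Q^{-j}\sum_{a\in I_j}x_{a,j}.$$
We estimate each term of the identity
$$x_k=(x_k-\mu_1)+\sum_{j=1}^{J-1}(\mu_j-\mu_{j+1})+\mu_J .\tag{6}$$

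The first term is sparse and is observed through $F$. The last is the mean of $(x_{a,J})_{a\in I_J}$, which is observed through wheel $J$. The term $\mu_j-\mu_{j+1}$ is the mean of
$$g_a=x_{a,j}-\frac1Q\sum_{i=0}^{Q-1}x_{a-iQ^j,\,j+1},\qquad a\in I_j .\tag{7}$$
Every exposure in (7) uses the matrix $G_{j,a}$, so the data give a noisy observation of $G_{j,a}g_a$.

Each of these $J+1$ problems is solved by hard thresholding in the Haar basis. An iteration takes polynomial time, and the excess error decreases geometrically. No problem uses the output of another, so their errors only add. Appendix D gives the details and proves Theorem 5.

### D. Implementation with a Single Aperture

Four exposures of an ordinary CAKE camera can imitate the three segments. Divide the $m$ cells of the mask into three zones, each containing at least $m/4$ cells. Place $F$ on the first zone, the even wheels on the second and the odd wheels on the third. All of them now use the whole detector.

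At one step of the schedule, let $M_0,M_1,M_2$ be the three matrices in use, scaled so that their nonzero entries are $\pm m^{-1/2}$. Replace that step by four consecutive exposures with matrices
$$M_0+r_1M_1+r_2M_2,\qquad(r_1,r_2)\in\{-1,1\}^2 .\tag{8}$$
Each of these has exactly the distribution (1).

**Theorem 6 (Scheduled CAKE Sensing).** *Let $sL^{14}\le m\le N$. With probability at least $1-1/N$, the camera (8) satisfies $\kappa(A)\le C\Lambda$. The decoder has a delay of at most three exposures.*

The proof is in Appendix E.

### E. The Optimal Amplification

**Corollary 1.** *Let $sL^{14}\le m\le N$. Then $c\sqrt\Lambda\le\kappa^\star\le C\Lambda$. If $s\ge\sqrt N$, then $\kappa^\star\ge c\Lambda$. If in addition $\Lambda\to\infty$ and $\log(m/s)/\log L\to\infty$, then $\kappa^\star=(2+o(1))\Lambda$.*

*Proof.* The detector positions in (5) are arbitrary, so that camera exists for every $m\le N$ on taking $B=1$. The upper bounds follow from Theorem 5 and (4). The lower bounds follow from Theorem 2 and $\kappa^\star\ge1$, since $\min\{s,N/s\}=N/s$ when $s\ge\sqrt N$. ∎

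**Remark 2 (Sparse backgrounds).** Suppose each $x_k$ has at most $s_0$ nonzero entries, where $m\le s_0\le N$. Corollary 1 then holds with $\Lambda=\log(s_0/s)/\log(m/s)$ and the condition $s\ge\sqrt{s_0}$. To see this, replace $N$ by $s_0$ in each definition of $J$. The videos of Appendix A are then supported on at most $s_0$ indices. In Appendix D, the sequence $(x_{a,J})_{a\in I_J}$ is supported on at most $s_0+JsQ^J\le\sigma Q^J$ indices, as required.

**Remark 3 (Mean-square noise).** Suppose the scene and noise may be random and dependent, with $\mathbb E\|w_k\|^2\le\epsilon^2$, and measure the error of each exposure in root mean square. Then Corollary 1 holds without the restriction $s\ge\sqrt N$.

For the upper bound, take $L^2$ norms in (11). For the lower bound, use the construction of Theorem 2(a) with $N/s$ in place of $\min\{s,N/s\}$. Take $u=\pm e_i$, where $i$ is the first index in the random ordering and the sign is fair, and take $w_k=-A_kx_k$. Given $S_j$, the index $i$ is uniform in $S_j$. Hence (10) gives $\mathbb E\|R_ku\|^2\le(1+2/T)^2$ and $\mathbb E\|\Pi_ju\|^2\le T^{-2}$, which replace Lemma 1.

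## V. Conclusions

The stability guarantee of [1] extends to arbitrary backgrounds if masks are reused on many time scales. For $s\ge\sqrt N$ and $m\ge s\log^{14}N$, the price is an amplification of order $\log(N/s)/\log(m/s)$, and no nonadaptive linear camera with normalized columns pays less. For example, with $s=\lceil\sqrt N\rceil$ and $m=\lceil s\log^{14}N\rceil$, the optimal amplification has order $\log N/\log\log N$.

Two questions remain. Under worst-case noise, our bounds leave a gap between $\sqrt\Lambda$ and $\Lambda$ when $s$ is smaller than every power of $N$. We have also made no attempt to optimize the exponent 14, and the best schedule for a detector of practical size is not determined here.

## Appendix

### A. Proof of the Lower Bound for Every Camera

Put $T=\lceil L\rceil$. The following lemma turns average bounds on many matrices into a simultaneous bound on one vector.

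**Lemma 1.** *Order $\{1,\dots,N\}$ uniformly at random, and let $S_0\subset S_1\subset\cdots$ be initial segments of prescribed sizes, with $|S_0|=s$. Consider $H\le s/(12T^4)$ random matrices with $N$ columns. Suppose each matrix $R$ is a function of one prescribed set $S_j$ and satisfies $\|R\|_F^2\le|S_j|$. Then, for some ordering, a unit vector $u$ supported on $S_0$ satisfies $\|Ru\|\le1+C/T$ for all $H$ matrices.*

*Proof.* Given $S_j$, the set $S_0$ is a uniform $s$-subset of $S_j$. Put $\lambda=4HT$, and call $i\in S_0$ *heavy* if $\|Re_i\|^2>\lambda$ for some $R$. The expected number of heavy indices is at most $Hs/\lambda=s/(4T)$. With probability at least $3/4$, there are at most $s/T$ of them.

For each $R$, the sum $\sum_{i\in S_0}\min\{\|Re_i\|^2,\lambda\}$ has conditional mean at most $s$. By the Chernoff bound, it exceeds $(1+1/T)s$ with probability at most
$$\exp\big(-s/(3\lambda T^2)\big)\le e^{-T}\le1/(4H).$$
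We can therefore fix an ordering for which the set $S$ of non-heavy indices in $S_0$ satisfies
$$|S|\ge(1-1/T)s,\qquad\|R|_S\|_F^2\le(1+1/T)s\quad\text{for all }R .$$

Let $E\subset\mathbb R^S$ be the orthogonal complement of the top $T^3$ right singular vectors of all the matrices $R|_S$. Then
$$\dim E\ge|S|-HT^3\ge(1-2/T)s,$$
and each $R$ has squared operator norm at most $2s/T^3$ on $E$.

Let $g$ be a standard Gaussian vector in $E$. Gaussian concentration gives
$$\mathbb P\Big(\|Rg\|>\sqrt{(1+1/T)s}+2\sqrt s/T\Big)\le e^{-T}\le1/(4H).$$
By Chebyshev's inequality, $\|g\|^2<(1-3/T)s$ has probability at most $2T^2/s\le1/6$. Some $g$ avoids all these events, and we take $u=g/\|g\|$. ∎

*Proof of Theorem 2(a).* Put
$$Q=\lceil72T^5m/s\rceil,\qquad J=\Big\lfloor\frac{\log\min\{s,N/s\}}{\log Q}\Big\rfloor-1 .$$
Since $Q\le L^6m/s$, it suffices to show $\kappa(A)\ge2J-C$. We may assume $J\ge1$. Note that $J\le T$.

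*The layers.* Take random initial segments $S_j$ of size $sQ^j$ for $0\le j\le J$, with coordinate projections $P_j$. Define $r_0=0$ and $r_j=r_{j-1}+TQ^j+1$, so that $2r_j+1\le5TQ^j$.

For $j\ge1$, let $\Pi_j$ be the orthogonal projection onto the span of the rows of the matrices $A_kP_j$ with $|k|\le r_{j-1}$. For a unit vector $u$ supported on $S_0$, put $v_j=u-\Pi_ju$. This vector is supported on $S_j$, and
$$A_kv_j=0\quad\text{for }|k|\le r_{j-1}.\tag{9}$$

*The video.* Set $x_k=0$ for $|k|>r_J$. Otherwise, set
$$x_k=\begin{cases}-u+2\sum_{i>j}v_i,&|k|=r_j,\quad0\le j\le J,\\[2pt] u-2\Theta_k\Pi_ju+2\sum_{i>j}v_i,&r_{j-1}<|k|<r_j .\end{cases}$$
The diagonal matrices $\Theta_k$ decrease from $P_j$ to zero as follows. Split $S_j$, in increasing numerical order, into $Q^j$ blocks of size $s$. Starting from $P_j$, each unit increase of $|k|$ lowers the entries of one block by $1/T$, and the blocks are visited cyclically. After $TQ^j$ steps, at $|k|=r_j-1$, the matrix is zero.

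With $\Theta_k=P_j$, the second formula equals the value of the video at $|k|=r_{j-1}$. Each step therefore changes either one block or a multiple of $u$. Hence $x\in\mathcal V_s$.

*The measurements.* By (9), the terms $v_i$ with $i>j$ are invisible for $|k|\le r_j$. Thus $A_kx_k=\pm R_ku$, where
$$R_k=A_kP_j\ \text{ if }|k|=r_j,\qquad R_k=A_kP_j(P_j-2\Theta_k\Pi_j)\ \text{ if }r_{j-1}<|k|<r_j .$$
For some $\theta\in[0,1]$ we have $\|\Theta_k-\theta P_j\|\le1/T$ in operator norm. Also $\|P_j-2\theta\Pi_j\|\le1$ and $\|A_kP_j\|_F^2\le|S_j|$. Finally,
$$\operatorname{rank}\Pi_j\le5mTQ^{j-1}\le|S_j|/T^2 .$$
It follows that
$$\|R_k\|_F^2\le(1+2/T)^2|S_j|,\qquad\|T\Pi_j\|_F^2\le|S_j| .\tag{10}$$

*The choice of $u$.* The matrices in (10) depend on the ordering only through $S_j$. Their number is $H=2r_J+1+J\le6TQ^J$, and $12T^4H\le Q^{J+1}\le s$. Apply Lemma 1 to the matrices $R_k/(1+2/T)$ and $T\Pi_j$. It gives an ordering and a unit vector $u$ such that
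$$\sup_k\|A_kx_k\|\le1+C/T,\qquad\|\Pi_ju\|\le2/T\quad\text{for all }j .$$
Therefore
$$\|x_0\|\ge\langle x_0,u\rangle=-1+2\sum_{j=1}^J\big(1-\|\Pi_ju\|^2\big)\ge2J-1-8J/T^2 .$$
Since $J\le T$, inequality (3) gives $\kappa(A)\ge2J-C$. ∎

*Proof of Theorem 2(b).* We now use orthogonal layers, selected by a comparison of Gaussian measures in the manner of Gluskin [17]. Let $Q=\lceil6m/s\rceil$, and let $J$ be the largest integer with $2sQ^J\le N$. Choose disjoint sets $S_1,\dots,S_J$ with $|S_j|=sQ^j$. Put $r_0=0$ and $r_j=r_{j-1}+Q^j$, so that $2r_j+1\le3Q^j$.

Let $E_j$ be the space of vectors supported on $S_j$ that are annihilated by every $A_k$ with $|k|\le r_{j-1}$. Then
$$\dim E_j\ge|S_j|-3mQ^{j-1}\ge|S_j|/2 .$$
For $r_{j-1}<|k|\le r_j$, let $D_k$ be the coordinate projection onto $S_j$ with its first $s(|k|-r_{j-1})$ indices removed.

Let $g$ be standard Gaussian in $E_j$. Since $\mathbb E\|A_kD_kg\|^2\le|S_j|$, each event $\|A_kD_kg\|^2\le2|S_j|$ has probability at least $1/2$. There are $2Q^j\le2|S_j|$ such events. By [16], they hold together with probability at least $4^{-|S_j|}$.

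On the other hand, the standard bound $\mathbb P(\chi_D^2\le zD)\le(ez)^{D/2}$ gives
$$\mathbb P\big(\|g\|^2\le c|S_j|\big)\le(2ec)^{|S_j|/4}<4^{-|S_j|}$$
for a small constant $c$. Hence some unit vector $v_j\in E_j$ satisfies $\|A_kD_kv_j\|\le C$ for all these $k$.

Set $x_0=\sum_jv_j$. For $r_{j-1}<|k|\le r_j$, set $x_k=D_kv_j+\sum_{i>j}v_i$, and set $x_k=0$ for $|k|>r_J$. Then $x\in\mathcal V_s$, $\sup_k\|A_kx_k\|\le C$ and $\|x_0\|=\sqrt J$. Since $J+2\ge c\Lambda$ and $\kappa(A)\ge1$, the claim follows from (3). ∎

### B. Proof of the Lower Bound for Independent Exposures

*Proof of Theorem 3.* Let $\Pi$ project onto the row space of $A_0$. Since $\operatorname{tr}\Pi\le m$, some index $i$ has $\|\Pi e_i\|^2\le m/N$. Put $x_0=e_i-\Pi e_i$. Then $A_0x_0=0$ and $\|x_0\|^2\ge1/2$.

Moving away from time zero in either direction, delete one entry at each step, beginning with entry $i$. This defines $x\in\mathcal V_1$, with $\|x_k\|^2\le m/N$ for $k\ne0$ and $x_k=0$ for $|k|\ge N$.

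Given $A_0$, each $A_kx_k$ with $k\ne0$ is a sum of fixed vectors with independent random signs. Their squared norms add up to $\|x_k\|^2$. By (2), the inequality $\|A_kx_k\|\le\sqrt{6Lm/N}$ fails with probability at most $2N^{-3}$. A union bound over $|k|<N$ completes the proof. ∎

### C. Proof of the RIP for Sequences

*Proof of Theorem 4.* Write a random mask matrix as $Gx=V_x\xi$, where $\xi$ collects its signs. The nonzero entries in a row of $G$ involve distinct signs, and the columns have unit norm. Hence $\|V_x\|_F^2=\mathbb E\|Gx\|^2=\|x\|^2$. Parseval's identity and Cauchy–Schwarz give
$$\|V_x\|\le q^{-1/2}\|x\|_*,\qquad\|x\|_*=\max_\omega\Big(\sum_b|\widehat f_b(\omega)|^2\Big)^{1/2},$$
where $\widehat f_b$ is the unnormalized discrete Fourier transform. Note that $\|x\|_*\le\|x\|_1$.

We apply Theorem 1 to the matrices $\operatorname{diag}(V_{g_1},\dots,V_{g_p})$ with $g\in\mathcal H(p,\sigma)$ and $\|g\|\le1$. It suffices to cover this set of sequences in the norm $\|g\|_\diamond=\max_a\|g_a\|_*$.

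Put $u_\psi=\ell(\psi)^{-1/2}z_\psi$. The sparsity of $z_\psi$ gives
$$\sum_\psi\|u_\psi\|_1^2\le\sigma\sum_\psi\|z_\psi\|^2\le\sigma .$$
Each $g_a$ is a signed sum of at most $1+\log_2p\le2L$ of the vectors $u_\psi$. In particular, $\|g\|_\diamond\le2L\sqrt\sigma$.

We approximate each $u_\psi$ by Maurey's sampling method, as in [4], [18]. Fix $t>0$. If $\|u_\psi\|_1\le t$, replace $u_\psi$ by zero. Otherwise, put $\rho=\lceil\|u_\psi\|_1/t\rceil$. Then $u_\psi/(t\rho)$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_N\}$.

Average $\lceil16L\rceil\rho^2$ independent copies of this vector. By (2) and a union bound over the $n$ frequencies, the average is within $1/\rho$ of its mean in $\|\cdot\|_*$ with positive probability. Multiplying by $t\rho$ approximates $u_\psi$ within $t$.

In total we have used at most $CL\sigma/t^2$ samples. The approximation is determined by the list of samples and their labels $\psi$, since the number of samples with a given label determines its $\rho$. It lies within $2Lt$ of $g$. The covering numbers therefore satisfy
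$$\log\mathcal N_\diamond(\tau)\le C\sigma L^4/\tau^2 .$$
For $\tau\le N^{-2}$ we use instead the volume bound $\log\mathcal N_\diamond(\tau)\le pN\log(1+2\sqrt N/\tau)$, which follows from $\|g\|_\diamond\le\sqrt N\|g\|$.

Since $\sigma\le q\le N$, integration shows that Theorem 1 applies with
$$\gamma=CL^3\sqrt{\sigma/q},\qquad d\le2L\sqrt{\sigma/q}.$$
The hypothesis on $q$ gives $C\gamma(1+\gamma)\le\delta/2$ and $d\le\delta/L^2$. Taking $t=\delta/2$ in Theorem 1 bounds the failure probability by $2e^{-cL^4}\le N^{-3}$. ∎

### D. Proof of the Bound for Mask Wheels

We use iterative hard thresholding [19] with a retained set larger than the true support, as in [20]. The enlargement brings the noise constant close to one.

**Lemma 2.** *Let $J\ge1$ be an integer, and let $\Phi$ have the RIP with constant $\delta=1/(4J)$ on $\mathcal H(p,3J^2\sigma)$. Let $y=\Phi g+e$ with $g\in\mathcal H(p,\sigma)$. Let $\mathcal T$ retain the $\min\{N,J^2\sigma\ell(\psi)\}$ entries of largest magnitude in each Haar coefficient $z_\psi$. Then the iteration*
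$$g^{(0)}=0,\qquad g^{(i+1)}=\mathcal T\big(g^{(i)}+\Phi^T(y-\Phi g^{(i)})\big)$$
*satisfies $\|g^{(i)}-g\|\le2^{-i}\|g\|+(1+C/J)\|e\|$.*

*Proof.* Work in Haar coordinates. The argument of $\mathcal T$ is $z=g+v$, where
$$v=(I-\Phi^T\Phi)(g^{(i)}-g)+\Phi^Te .$$
Let $S$ be the support of $g$ and $U$ the retained set. Then $g^{(i+1)}-g=v_{S\cup U}-z_{S\setminus U}$.

Within each Haar coefficient we have $|S\setminus U|\le J^{-2}|U\setminus S|$. Every entry of $z$ on $U\setminus S$ is at least as large as every entry on $S\setminus U$. Since $z=v$ outside $S$, summing over the coefficients gives $\|z_{S\setminus U}\|\le J^{-1}\|v_{U\setminus S}\|$.

All vectors supported on $S\cup U\cup\operatorname{supp}g^{(i)}$ lie in $\mathcal H(p,3J^2\sigma)$. The RIP on this subspace gives
$$\|g^{(i+1)}-g\|\le(1+1/J)\big(\delta\|g^{(i)}-g\|+\sqrt{1+\delta}\,\|e\|\big).$$
The contraction factor is at most $1/(2J)$, and summing the geometric series proves the lemma. ∎

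We take a limit point of the iterates as the estimate. It lies in $\mathcal H(p,J^2\sigma)$, and its error is at most $(1+C/J)\|e\|$.

*Proof of Theorem 5.* Put $\sigma=2QJs$. We need the hypothesis of Lemma 2 for $F$, with $p=1$. We also need it for the block diagonal matrix of each cyclic rotation of each wheel $j\ge1$, with $p=Q^j\le N$.

Theorem 4 requires weight at least $CJ^5QsL^6$. All our matrices have weight at least
$$m/(4J^{2/3})\ge QsL^{12}/(4J^{2/3}),$$
which suffices because $J\le2L$ and $N$ is large. There are at most $2N+1$ matrices to consider, so all of them satisfy the hypothesis with probability at least $1-1/N$.

Next we check that the signals of Section IV-C belong to the required classes.

- The vector $x_k-\mu_1$ is supported on indices that change within $(Q+1)J$ consecutive exposures. It is therefore $\sigma$-sparse.
- Consecutive terms of (7) differ in at most $(Q+1)Js\le\sigma$ entries. All terms are supported on the indices that change during the rounds $I_{j+1}$, of which there are at most $JsQ^{j+1}\le\sigma Q^j$. By (H), the sequence lies in $\mathcal H(Q^j,\sigma)$.
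- Consecutive terms of $(x_{a,J})_{a\in I_J}$ differ in at most $Js$ entries, and $N<sQ^{J+1}\le\sigma Q^J$. By (H), this sequence lies in $\mathcal H(Q^J,\sigma)$.

It remains to add up the noise. Let $w'_{a,j}$ and $w''_{a,j}$ be the parts of the noise $w_{a,j}$ on the segments carrying wheels $j-1$ and $j$. Let $\alpha_j$ and $\beta_j$ be the root mean squares of their norms over $a\in I_j$. Then $\alpha_j^2+\beta_j^2\le\epsilon^2$.

The observation of $G_{j,a}g_a$ for (7) has noise
$$e_a=\sqrt{m/q}\,\Big(w''_{a,j}-\frac1Q\sum_{i=0}^{Q-1}w'_{a-iQ^j,\,j+1}\Big).$$
By the triangle inequality and convexity, its root mean square over $I_j$ is at most $\sqrt{m/q}\,(\beta_j+\alpha_{j+1})$. For the last sequence the corresponding bound is $\sqrt{m/q}\,\beta_J$.

The error in the mean of a sequence is at most its root mean square error. Lemma 2 and (6) therefore give
$$\|\widehat x_k-x_k\|\le\Big(1+\frac CJ\Big)\Bigg[\sqrt{\frac m{q_0}}\Big(\|w_k\|+\frac1Q\sum_{a\in I_1}\|w_{a,1}\|\Big)+\sqrt{\frac mq}\sum_{j=1}^J(\alpha_j+\beta_j)\Bigg].\tag{11}$$
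Now $\alpha_j+\beta_j\le\sqrt2\,\epsilon$, $q_0\ge\eta m$ and $\sqrt{2m/q}\le2+C\eta$. The right side of (11) is thus at most
$$(1+C/J)\big(2\eta^{-1/2}+2J+C\eta J\big)\epsilon\le\big(2J+CJ^{1/3}\big)\epsilon .$$
The estimate uses at most $J(Q^J+1)\le2JN/s$ exposures, none later than $k$. ∎

### E. Proof of the Bound for Scheduled CAKE Sensing

*Proof of Theorem 6.* Write the four scenes in one group of exposures as
$$x_{(r_1,r_2)}=\bar x+r_1\Delta_1+r_2\Delta_2+r_1r_2\Delta_3 .$$
Each $\Delta_i$ is $3s$-sparse, and the means $\bar x$ of consecutive groups differ in at most $7s$ entries. Average the four measurements with weights $1$, $r_1$, $r_2$ and $r_1r_2$. This gives the following vectors, each with noise of norm at most $\epsilon$:
$$\begin{aligned}&M_0\bar x+M_1\Delta_1+M_2\Delta_2,&&M_1\bar x+M_0\Delta_1+M_2\Delta_3,\\&M_2\bar x+M_0\Delta_2+M_1\Delta_3,&&M_0\Delta_3+M_1\Delta_2+M_2\Delta_1 .\end{aligned}$$

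The last vector does not involve $\bar x$. Normalizing the columns of $[M_0\ M_1\ M_2]$ multiplies each block by a factor between 1 and 2. The result is a random mask matrix for $3B$ frames, of weight at least $m/4$.

Theorem 4 and Lemma 2, applied with $p=1$ and sparsity $9s$, give sparse estimates of all three $\Delta_i$ with error at most $C\epsilon$. The same RIP gives $\|M_z(\widehat\Delta_i-\Delta_i)\|\le C\epsilon$ for all $z$ and $i$. Subtracting the estimated terms from the first three vectors yields $M_0\bar x$, $M_1\bar x$ and $M_2\bar x$, each with error at most $C\epsilon$.

These are the observations used in Appendix D, now for the sequence of group means, which lies in $\mathcal V_{7s}$. Repeat that argument with $\sigma=14QJs$ and weights at least $m/4$. Each of the $J+1$ terms in (6) is estimated within $C\epsilon$. Adding back the estimates of the $\Delta_i$ recovers each exposure within $CJ\epsilon\le C\Lambda\epsilon$, as soon as its group is complete.

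The schedule has period $JQ^J\le JN$ groups, so Theorem 4 is used at most $(J+3)N$ times. The total failure probability is at most $1/N$. ∎

## References

[1] Z. T. Harmany, R. F. Marcia, and R. M. Willett, "Spatio-temporal compressed sensing with coded apertures and keyed exposures," arXiv:1111.7247, 2011.

[2] Z. T. Harmany, R. F. Marcia, and R. M. Willett, "Compressive coded aperture keyed exposure imaging with optical flow reconstruction," arXiv:1306.6281, 2013.

[3] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014; arXiv:1207.0235.

[5] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," arXiv:1610.04983.

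[6] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

[7] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," arXiv:1305.0842.

[8] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518.

[9] D. Ba, B. Babadi, P. Purdon, and E. Brown, "Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization," in *Proc. NIPS*, 2012.

[10] F. Qiu et al., "Characterization of point-source transient events with a rolling-shutter compressed sensing system," arXiv:2408.16868.

[11] V. Cevher et al., "Compressive sensing for background subtraction," in *Proc. ECCV*, 2008.

[12] A. C. Sankaranarayanan et al., "Compressive acquisition of dynamic scenes," arXiv:1201.4895.

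[13] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[16] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[17] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[18] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[19] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

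[20] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NIPS*, 2014.
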